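# A short proof for learning-based diagnosis and repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roos showed that agents in a network of services can learn the optimal outcome probabilities of tasks from feedback alone, provided that exploration fades out but does not fade out too quickly. This paper gives a short, self-contained proof in the setting of the original one: a finite acyclic network with fixed transition probabilities, in which tasks are processed one at a time. The proof uses one telescoping sum along the route of a task and quotes no limit theorem. Convergence holds with probability one in every state that is visited infinitely often. If ties make an optimal probability ambiguous, every limit point of its estimate lies between the smallest and the largest optimal value.

## 1 Introduction

A task in a network of services passes through the hands of several agents. An agent that hands on a task hears only how the task ended, and from this it must find out which successors are reliable. This is not an ordinary estimation problem, because the successors are learning too. Roos [9, Theorem 1] showed that plain frequency counts nevertheless converge to the outcome probabilities of the optimal policy, under three requirements on exploration. The original proof is an induction on the maximum distance to the end of a task, so it concerns acyclic networks.

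That proof splits each count by the next node and then by the next agent. It shows that the partial counts diverge, takes nested limits, and recombines them. Dong, Wang and Ross [3] use a similar splitting for exploration by upper confidence bounds. Such a splitting also requires passing from all tasks that reach a state to those that reach it from one particular predecessor. Lubars et al. [5] treat a related algorithm by stochastic approximation.

The simplest related proof that we know is that of Wang et al. [11, Theorem 1] for Monte Carlo learning with exploring starts. They wait until the policy in all later states has become optimal, and then apply a strong law of large numbers from that random time on. This does not prove Roos's theorem, in which the agents never stop exploring and no such time need exist.

We keep the backward induction of [9, 11], but replace the analysis of the estimates by one identity: *up to vanishing noise, the error of an estimate is the average drift caused by the later decisions.* There is then no need to split counts, to wait for a final policy, or to show that later states are visited infinitely often. Beyond the elementary rules for conditional expectation, we use only that a nonnegative random variable with finite mean is almost surely finite.

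Section 2 describes the model, and Section 3 contains the proof. Section 4, which the proof does not need, shows by examples what goes wrong with ties and with cycles. Section 5 draws conclusions.

## 2 The model

We use the model of [9] in shorter notation. Agents keep separate estimates for each destination, so we fix a destination $d$. The possible *outcomes* of a task form a set $D$, which includes the complete failure $f$. An outcome $z\in D$ has utility $U(z)$.

A *state* is either an outcome or a pair $x=(n,ag)$, meaning that agent $ag$ holds the task in node $n$. In the second case, $ag$ makes a *decision*: it chooses a next agent $a$ from a nonempty set $succ(x)$. The service of $a$ moves the task to state $y$ with probability $e(y\mid x,a)$, whatever happened before. There are finitely many states and agents. Tasks are processed one at a time, and their sources may depend on the past in any way.

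A state $y$ lies *after* $x$ if it can be reached from $x$ by one or more transitions of positive probability. As in the proofs of [9], the network is *acyclic*: no state lies after itself. So a task makes at most $L$ transitions, where $L$ is the number of states.

For a real function $h$ on the states, we write
$$h(x,a)=\sum_y e(y\mid x,a)\,h(y).$$

Working backwards from the outcomes, we extend $U$ to all states by $U(x)=\max_a U(x,a)$. An agent $a$ that attains this maximum is called *best* in $x$.

A policy is *optimal* if every decision maximizes the expected utility, given the policy in the later states. If only best agents are chosen after $x$, then choosing $a$ in $x$ has expected utility $U(x,a)$. By backward induction, the optimal policies are therefore exactly those that choose only best agents.

The quantity to be learned is $P^*(z\mid x,a)$, the probability of outcome $z$ when $a$ is chosen in $x$ and an optimal policy is followed afterwards. This notation presupposes that the probability is the same for all optimal policies. To cover arbitrary ties as well, let $P_z^+$ and $P_z^-$ equal $1$ at $z$ and $0$ at the other outcomes, and put
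$$P_z^+(x)=\max_{a\text{ best}}P_z^+(x,a),\qquad P_z^-(x)=\min_{a\text{ best}}P_z^-(x,a).$$
By the same backward induction, $P_z^+(x,a)$ and $P_z^-(x,a)$ are the largest and the smallest probability of $z$ under an optimal policy. Both equal $P^*(z\mid x,a)$ whenever the latter is well defined.

## 3 Learning the reliability of agents

Let $pe(z\mid x,a,k)$ be the fraction of the first $k$ tasks passed to $a$ in $x$ that ended in $z$. A task without feedback counts as ending in $f$. The *learned utility* of $a$ in $x$ is $\sum_z pe(z\mid x,a,k)\,U(z)$ for the current value of $k$. It is arbitrary while $k=0$.

The three requirements of [9] are as follows. The last two must hold almost surely whenever $x$ is visited infinitely often.

- **(R1)** Given the past, the $i$-th decision in $x$ chooses $a$ with probability $P_i(a\mid x)$. We allow this probability to depend on the entire past.
- **(R2)** The probability that $P_i(\cdot\mid x)$ gives to agents whose current learned utility is not maximal tends to $0$ as $i\to\infty$.
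- **(R3)** $\sum_i P_i(a\mid x)=\infty$ for every $a\in succ(x)$.

*The first question is whether every agent is tried often enough.* The answer is a case of Lévy's conditional Borel–Cantelli lemma [12], which Singh et al. [10] used for the same purpose. We prove it directly.

**Proposition 1.** *Assume (R1) and (R3). Almost surely, if $x$ is visited infinitely often, then every $a\in succ(x)$ is chosen in $x$ infinitely often.*

*Proof.* Fix $m$. For $i\ge m$, let $B_i$ be the event that there is an $i$-th decision in $x$ and that none of the decisions $m,\dots,i-1$ chose $a$. The mean of $P_i(a\mid x)\mathbf 1_{B_i}$ is the probability that decision $i$ is the first from $m$ on to choose $a$. These probabilities add up to at most $1$, so $\sum_{i\ge m}P_i(a\mid x)\mathbf 1_{B_i}$ is almost surely finite. But if $x$ is visited infinitely often and $a$ is never chosen from decision $m$ on, this sum is infinite by (R3). So that event has probability $0$ for every $m$. □

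*The second question is what an estimate measures while the later agents are still learning.* Let $h$ be a real function on the states. The *drift* of the $i$-th decision in a state $y$ is the expected change of $h$ in that step:
$$\sum_{b\in succ(y)}P_i(b\mid y)\,\bigl(h(y,b)-h(y)\bigr).\tag{1}$$

Subtracting drifts to obtain a martingale is a classical device, applied to controlled Markov chains by Mandl [6, 7]. In expectation, it gives the performance difference lemma of Kakade and Langford [4]. The use of squares at the end of the next proof is due to Rajchman; see [1, Theorem 5.1.2].

**Proposition 2.** *Let the network be finite and acyclic, assume (R1), and fix $h$, $x$ and $a$. For the $k$-th task passed to $a$ in $x$, let $r_k$ be the sum of the drifts of all later decisions about that task. Almost surely, if $a$ is chosen in $x$ infinitely often, then*
$$\sum_{z\in D}pe(z\mid x,a,k)\,h(z)=h(x,a)+\frac{r_1+\dots+r_k}{k}+o(1)\qquad(k\to\infty).\tag{2}$$

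*Proof.* Let the $k$-th such task continue through the states $y_1,\dots,y_l$, where $y_l$ is its outcome, and let $\delta_j$ be the drift of the decision in $y_j$. Put $\xi_k=h(y_l)-h(x,a)-r_k$, or $\xi_k=0$ if there is no $k$-th such task. With $S_k=\xi_1+\dots+\xi_k$, equation (2) says that $S_k/k\to0$.

Telescoping gives
$$\xi_k=\bigl[h(y_1)-h(x,a)\bigr]+\sum_{j=1}^{l-1}\bigl[h(y_{j+1})-h(y_j)-\delta_j\bigr].$$
We pad this sum with zeros to $L$ brackets. Each bracket is bounded and has mean $0$ given everything that precedes its step. So $|\xi_k|\le c$ for a constant $c$, and $\xi_k$ has mean $0$ given the history up to the moment the task is passed to $a$. That history determines $\xi_1,\dots,\xi_{k-1}$. Hence the $\xi_k$ are uncorrelated, and $\mathbb E[S_k^2]\le c^2k$.

It follows that $\sum_m (S_{m^2}/m^2)^2$ has mean at most $c^2\sum_m m^{-2}<\infty$. So it is almost surely finite, and $S_{m^2}/m^2\to0$. Since $|S_k-S_{m^2}|\le 2cm$ for $m^2\le k<(m+1)^2$, we get $S_k/k\to0$. □

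The theorem now follows without further probabilistic reasoning.

**Theorem 1.** *Let the network be finite and acyclic, and let all agents meet (R1)–(R3). Almost surely, for every state $x\notin D$ that is visited infinitely often, every $a\in succ(x)$ is chosen in $x$ infinitely often, its learned utility tends to $U(x,a)$, and for every $z\in D$,*
$$P_z^-(x,a)\le\liminf_{k\to\infty}pe(z\mid x,a,k)\le\limsup_{k\to\infty}pe(z\mid x,a,k)\le P_z^+(x,a).\tag{3}$$
*In particular, whenever $P^*(z\mid x,a)$ is well defined,*
$$\lim_{k\to\infty}pe(z\mid x,a,k)=P^*(z\mid x,a).$$

*Proof.* Fix a run on which (R2) and the conclusions of both propositions hold for all $x$ and $a$ and for the finitely many functions $h=U,P_z^+,P_z^-$. Almost every run qualifies.

Call a state $y$ *settled* if only finitely many decisions are made in $y$, or if $P_i(b\mid y)\to0$ for every $b$ that is not best in $y$. We use the following observation.

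> (∗) If all states after $x$ are settled, then the contribution of the non-best agents to $r_k$ tends to $0$.

Indeed, for each $\varepsilon>0$, only finitely many decisions in states after $x$ give the non-best agents a total probability above $\varepsilon$. These decisions concern finitely many tasks. For all other tasks, the contribution is at most $2L\varepsilon\max|h|$ in absolute value, by (1).

We show that all states are settled, by induction on the maximum distance to an outcome.

- *Initialization step.* No decisions are made in an outcome, so it is settled.
- *Induction step.* Let all states after $x$ be settled. We may assume that $x$ is visited infinitely often. By Proposition 1, equation (2) applies to every $a\in succ(x)$. Take $h=U$. Best agents contribute $0$ to (1), so $r_k\to0$ by (∗). By (2), the learned utility of every $a$ tends to $U(x,a)$. From some time on, each non-best agent therefore has a lower learned utility than a best agent. By (R2), $x$ is settled.

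This also proves the claim about learned utilities, and (∗) now applies to every $x$. For $h=P_z^+$, best agents contribute at most $0$ to (1). So $\limsup r_k\le0$, and (2) gives the upper bound in (3). For $h=P_z^-$, they contribute at least $0$, and the lower bound follows in the same way. □

The last assertion of the theorem is Theorem 1 of [9]. By Proposition 1, it makes no difference whether the limit is taken in the number of decisions in $x$ or in the number of tasks passed to $a$.

## 4 Examples

The statement in [9] mentions neither ties nor cycles. Its notation assumes that $P^*$ is well defined, and its induction assumes acyclicity. Two examples show that neither assumption can simply be dropped.

*Ties.* Let all tasks start in $x$, where the only next agent $a$ always leads to $y$. In $y$, two agents lead with certainty to different outcomes $z_1$ and $z_2$ of equal utility. Choose these agents in alternating blocks, the $j$-th block consisting of $j!$ decisions. Then (R3) holds, and (R2) demands nothing once both have been tried. The estimate $pe(z_1\mid x,a,k)$ has lower limit $0=P_{z_1}^-(x,a)$ and upper limit $1=P_{z_1}^+(x,a)$. So both bounds in (3) can be attained in one run.

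*Cycles.* Let $x$ be the only state with a decision. Agent $a$ returns the task to $x$, and agent $b$ ends it in $z_1$ or $z_2$, each with probability $1/2$. Let $U(z_1)=U(z_2)=0>U(f)$, where a task that never ends counts as $f$. Then $P^*(z_1\mid x,a)=P^*(z_2\mid x,a)=1/2$. Take $P_i(b\mid x)=1/i$. Almost surely every task ends and both learned utilities are $0$ once feedback has arrived, so (R1)–(R3) hold.

Whatever the past, a task that starts after $i\ge1$ decisions is passed to $a$ at least $i$ times with probability
$$\prod_{j=i+1}^{2i}\Bigl(1-\frac1j\Bigr)=\frac12.$$
Almost surely this happens for infinitely many tasks. The denominator of the estimate in [9] is the number of times a task was passed to $a$. Each such task at least doubles this denominator, and leaves the count of the outcome it did not reach unchanged. So one of the two estimates is at least halved infinitely often, and it cannot converge to $1/2$. This holds whether feedback is counted once per task or once per hand-over.

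## 5 Conclusions

This paper gave a short proof that, in a finite acyclic network and under Roos's three requirements, agents learn the optimal outcome probabilities wherever these are well defined and tasks keep arriving. The work is done by equation (2), which holds for every way of choosing agents. Applied to the utility, it shows that non-best agents are chosen with vanishing probability, which is the *repair*. Applied to the outcome probabilities, it shows that the estimates are correct in the limit, which is the *diagnosis*.

For networks with cycles, one could change the estimate so that each task is counted only once. We make no claim about that variant. For the corresponding first-visit algorithm, Delattre and Fournier [2] prove convergence when rewards are discounted by a factor below $1/2$. Oliviers and Vinnicombe [8] give evidence that the version with exploring starts can fail in general.
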